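# The Average Discrepancy of Half-Planes Is at Least Logarithmic

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that any $N$ points in a planar convex body have discrepancy at least $c\log N$ with respect to a half-plane, on average over the half-planes. Beck and Chen proved in 1993 that this average can be as small as $O(\log^2N)$, and to our knowledge it was not known whether it must tend to infinity. Our bound holds in every dimension $d\ge2$, and also for points with arbitrary non-negative weights, where we show that it is optimal. The same argument determines the order $N^{(q-1)/(2q)}$ of the optimal $L_q$ half-plane discrepancy in the square for every $1<q<2$. Part of the proof resembles the comparison between radial functions and tubes in Fourier space, which Eldan and Shamir used to separate neural networks of depth 2 and 3.

## 1 Introduction and Main Result

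A basic question in the theory of irregularities of distribution is how evenly $N$ points in a convex body can be spread relative to half-planes. The discrepancy of a half-plane is the number of points it contains, minus the number predicted by its area. For the worst half-plane, and also in mean square, the best achievable order is $N^{1/4}$ [1, 15].

For the mean absolute value, the situation is very different. Beck and Chen [4] showed that lattice-like sets achieve $O(\log^2N)$, because a lattice confines its large errors to a tiny set of directions. A mean-square lower bound cannot exclude such concentration, and the only lower bound we are aware of is the trivial constant one. This leads to the question we study: *can $N$ points be arranged so that the average half-plane has bounded discrepancy?*

Let $\mu,\nu$ be probability measures on $\mathbb R^d$, $d\ge2$, and let $d\theta$ be the uniform probability measure on $\mathbb S^{d-1}$. Define
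$$
D_\theta(t)=(\nu-\mu)\{x:\langle x,\theta\rangle\le t\},\qquad
\Delta_q(\mu,\nu)=\Big(\int_{\mathbb S^{d-1}}\int_{\mathbb R}|D_\theta(t)|^q\,dt\,d\theta\Big)^{1/q}.
$$
We call $\nu$ an *$N$-point measure* if it is supported on at most $N$ points. When $\nu$ is uniform on $N$ points, $N\Delta_q$ is the usual $L_q$ half-space discrepancy, up to normalization. We require the following of $\mu$.

**Assumption 1.** There are $A\ge1$ and $s\in(1,d]$ such that every one-dimensional marginal of $\mu$ has density at most $A$, and every ball of radius $r$ has $\mu$-measure at most $Ar^s$.

This holds with $s=d$ for every bounded density of compact support, and for Gaussians. It holds with $s=d-1$ for the uniform measure on $\mathbb S^{d-1}$ when $d\ge3$, in which case half-spaces correspond to spherical caps.

Our main result answers the question in the negative.

**Theorem 1.** *Let $\mu$ satisfy Assumption 1 and let $1\le q<2$. There is $c=c(d,q,s,A)>0$ such that for every $N\ge2$ and every $N$-point measure $\nu$,*
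$$
N\Delta_q(\mu,\nu)\ \ge\ \begin{cases}c\log N,& q=1,\\ c\,N^{(1-1/q)(1-1/s)},&1<q<2.\end{cases}
$$

Neither bound can be improved in this generality.

**Theorem 2.** *In each of the following cases, for every $N\ge 2$ some $N$-point measure attains the bound of Theorem 1 (with $s=d$), up to a factor independent of $N$.*

1. *$\mu$ has a smooth, compactly supported density on $\mathbb R^d$, and $1\le q<2$.*
2. *$\mu$ is uniform on a planar convex body, and $q=1$.*
3. *$\mu$ is uniform on a square, and $1<q<2$. Here all the weights can be taken equal to $1/N$.*

**Remark 1 (Equal weights).** For unweighted points in the square, the optimal $L_q$ discrepancy is therefore of order $N^{(q-1)/(2q)}$ when $1<q<2$. For $q=1$ it lies between $c\log N$ and the $C\log^2N$ of [4]. We do not close this last gap. By Theorem 2, any better lower bound must use the equality of the weights.

**Remark 2 (Sliced Wasserstein distance).** The integral $\int|D_\theta|\,dt$ is the Wasserstein distance $W_1$ between the two marginals in direction $\theta$. Hence $\Delta_1$ is the sliced Wasserstein distance. The two theorems show that the optimal quantization error in this distance is of order $(\log N)/N$, for smooth compactly supported densities in any dimension $d\ge2$.

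**Remark 3 (The hypotheses).** Some assumption on $\mu$ is needed, since equally spaced points on a circle have bounded discrepancy with respect to arc length. The weights of $\nu$ may be arbitrarily uneven, but the proof uses that they are non-negative.

### Related Work

Polynomial lower bounds for half-planes and spherical caps were first obtained by Beck [2, 3], using the Fourier transform. Alexander [1] found the sharp $L_2$ bound for half-planes through an energy integral, and Matoušek [15] proved the matching worst-case upper bound. Our Proposition 2 is an estimate of this classical type. The new step is Proposition 1, which bounds a *quadratic* energy by the $L_1$ discrepancy.

The closest earlier work is that of Beck and Chen [4]. Chen and Travaglini [7] studied the corresponding upper bound problem in higher dimensions. The exponent $1-1/q$ appears for lattice points in rotated polygons in the work of Brandolini, Colzani and Travaglini [5], and part 3 of Theorem 2 is a computation of the same kind. For axis-parallel rectangles, an unbounded $L_1$ lower bound was proved by Halász [11] with Riesz products. In optimal transport, the inequality $W_1\le C\Delta_1^{1/d}$ of Carlier, Figalli, Mérigot and Wang [6] gives $N\Delta_1\ge c$ for bounded densities on a ball, without the logarithm.

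A related geometric picture, described next, appears in the argument of Eldan and Shamir [8], which concerns neural networks and does not discuss discrepancy. We borrow the counting of pairs from Kaufman's projection theorem [13], and a median argument similar to Wolff's two-ends reduction [17]. Lemma 4 is a Carleson measure estimate, with the usual covering proof [9]. Proposition 1 is related in spirit to the incidence bounds for tubes of Guth, Solomon and Wang [10], but those lose a factor $N^\epsilon$, which would hide a logarithm.

## 2 Proof Sketch

We describe the case $d=s=2$, $q=1$ with equal weights. This section is informal.

For comparison, the argument of [8] combines three observations:

- A radial function spreads its Fourier energy evenly over each sphere.
- A ridge function $x\mapsto h(\langle x,\theta\rangle)$, multiplied by a suitable window of size $\ell$, has its spectrum in a tube of width $1/\ell$ around a line, whatever the profile $h$ is.
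- Such a tube covers a small fraction of a large sphere.

In our problem the radial objects are the points themselves. Consider the energy
$$
\mathcal E=\int|\hat\nu(\xi)-\hat\mu(\xi)|^2\,|\xi|^{-2}\,d\xi .
$$
Each point contributes about $1/N^2$ to every octave of frequencies, and above frequency $\sqrt N$ these contributions cannot cancel. If we blur the points at scale $1/N$, about $\log N$ octaves remain, so $\mathcal E\gtrsim(\log N)/N$. It is therefore enough to prove $\mathcal E\lesssim\Delta_1$.

The energy is an integral of squared discrepancies of slabs, where a slab of width $r$ corresponds to frequency $1/r$. Slabs of mass $O(r)$ contribute $O(\Delta_1)$ in total, by a one-dimensional computation. The difficulty comes from much heavier slabs, such as those around the rows of a lattice. Their squared discrepancy is far larger than their share of $\Delta_1$ would suggest, and the same row makes slabs heavy at many scales.

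This is where tubes enter. A heavy slab contains a heavy thin rectangle of some length $\ell$, which we regard as a windowed ridge function. Its tube covers a fraction of about $r/\ell$ of the circle of radius $1/r$. This fraction halves from one octave to the next. Summed over all octaves, the rectangle thus contributes no more than a constant times what it contributes at the largest width $r_*$ at which it is heavy.

At that width we can charge it to $\Delta_1$. The rectangle can be tilted by an angle $r_*/\ell$ and still project into an overloaded interval. Since the weights are non-negative, the other points cannot cancel this overload.

The upper bounds use the same picture. A lattice with smooth weights is a sum of windowed plane waves, and a wave of frequency $\xi$ is visible in direction $\theta$ only when $\xi$ lies in a tube around the line $\mathbb R\theta$.

## 3 Preliminaries

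We write $B(x,r)$ for the closed Euclidean ball and $|I|$ for the length of an interval. The image of a measure $\nu$ under $x\mapsto\langle x,\theta\rangle$ is denoted by $\nu_\theta$. Throughout, $1\le q<2$. The letters $c,C$ denote positive constants which may change from line to line. They may depend on $d,q,s,A$, but never on $N$ or $\nu$.

**Fourier Transform.** For a finite signed measure $\sigma$ we set $\hat\sigma(\xi)=\int e^{-2\pi i\langle x,\xi\rangle}d\sigma(x)$. Then $\widehat{\sigma_\theta}(\omega)=\hat\sigma(\omega\theta)$.

**Slabs and Caps.** We write
$$
S(\theta,t,r)=\{x:t<\langle x,\theta\rangle\le t+r\},\qquad \mathrm{Cap}(\theta,\rho)=\{\theta'\in\mathbb S^{d-1}:|\theta'-\theta|\le\rho\}.
$$

**Energy.** Define
$$
\mathcal E_q(\sigma)=\int_{\mathbb R^d}|\hat\sigma(\xi)|^2|\xi|^{1-d-q}d\xi,\qquad
Q_\sigma(T)=\iint e^{-\pi|x-y|^2/T^2}d\sigma(x)\,d\sigma(y).
$$
We need two standard formulas, whose proof is recalled in Appendix A.

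**Lemma 1.** *We have $Q_\sigma\ge0$. Moreover, for positive constants $c_1,c_2$ depending only on $d,q$,*
$$
\mathcal E_q(\sigma)=c_1\int_{\mathbb S^{d-1}}\int_0^\infty\int_{\mathbb R}\sigma(S(\theta,t,r))^2\,r^{q-3}\,dt\,dr\,d\theta
=c_2\int_0^\infty Q_\sigma(T)\,T^{q-2}\,dT .
$$

## 4 Proof of Theorem 1

We may assume that $\Delta_q(\mu,\nu)<\infty$.

### 4.1 Constructions

We first make precise what an overloaded interval is.

**Definition 1.** Let $\beta$ be a probability measure on $\mathbb R$ and let $a\ge1$. An open interval $I$ is *$a$-crowded* if $\beta(I)>8a|I|$. The connected components of the union of all $a$-crowded intervals are the *$a$-clusters* of $\beta$.

Next we blur the points. Since the weights and spacings are arbitrary, each point gets its own radius. Write $\nu=\sum_pm_p\delta_p$ with $m_p>0$, and set
$$
r_p=\sup\{r>0:\ \nu(B(p,r))>32Ar\},\qquad \tilde\nu=\sum_pm_p\,\mathrm{Unif}\big(B(p,r_p)\big).
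$$
Note that $0<r_p\le1/(32A)$.

### 4.2 Key Lemmas

The first lemma says that clusters are paid for by discrepancy. The second says that blurring is harmless. Both are proved in Appendix A.

**Lemma 2.** *Let $\alpha,\beta$ be probability measures on $\mathbb R$. Suppose that $\alpha$ has density at most $a$, and that $\beta$ is absolutely continuous or finitely supported. Put $D(t)=(\beta-\alpha)((-\infty,t])$. Then every $a$-cluster $J$ of $\beta$ satisfies $|J|\le\beta(J)/(4a)$, and*
$$
\sum_J\beta(J)^{q+1}\le Ca\int|D(t)|^q\,dt .
$$

**Lemma 3.** *The measure $\tilde\nu$ has the following properties.*

1. $\sum_pm_pr_p^q\le C\Delta_q(\mu,\nu)^q$.
2. $\Delta_q(\mu,\tilde\nu)\le C\Delta_q(\mu,\nu)$.
3. *$\tilde\nu(B(x,r))\le Cr$ for all $x\in\mathbb R^d$ and $r>0$.*

The next lemma is the tube estimate. Its condition (a) says that the frequency $\theta/r$ lies within distance $1/\ell$ of $z^\perp$. In the plane, this is exactly the tube of Section 2.

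**Lemma 4.** *Let $z\in\mathbb R^d$ with $\ell=|z|>0$, let $g\ge0$ be measurable on $\mathbb S^{d-1}$, and let $H\subset\mathbb S^{d-1}\times(0,\ell/32]$ be measurable. Suppose that every $(\theta,r)\in H$ satisfies*

*(a) $|\langle\theta,z\rangle|<r$, and*

*(b) $g\ge r^{q-1}$ on $\mathrm{Cap}(\theta,r/\ell)$.*

*Then*
$$
\iint_Hr^{q-2}\,dr\,d\theta\le C\int g\,d\theta .
$$

*Proof.* Apply the Vitali covering lemma [12, Theorem 1.2 and its proof] to the caps in (b). It gives countably many $(\theta_i,r_i)\in H$ with disjoint caps, such that the cap of any $(\theta,r)\in H$ meets the cap of some $(\theta_i,r_i)$ with $r\le2r_i$. In particular, $\theta\in\mathrm{Cap}(\theta_i,3r_i/\ell)$.

For fixed $r\le 2r_i$, condition (a) confines $\theta$ to a band of half-width $r/\ell$ around an equator. This band meets $\mathrm{Cap}(\theta_i,3r_i/\ell)$ in a set of measure at most $C(r/\ell)(r_i/\ell)^{d-2}$. Therefore
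$$
\iint_Hr^{q-2}\,dr\,d\theta\le C\sum_i\Big(\frac{r_i}\ell\Big)^{d-2}\int_0^{2r_i}\frac r\ell\,r^{q-2}\,dr\le C\sum_ir_i^{q-1}\Big(\frac{r_i}\ell\Big)^{d-1}.
$$
The $i$-th selected cap has measure at least $c(r_i/\ell)^{d-1}$, and $g\ge r_i^{q-1}$ on it. Since these caps are disjoint, the last sum is at most $C\int g\,d\theta$. ∎

### 4.3 The Discrepancy Dominates the Energy

**Proposition 1.** *Let $a\ge1$. Let $\mu$ be a probability measure whose one-dimensional marginals have densities at most $a$. Let $\lambda$ be an absolutely continuous probability measure with $\lambda(B(x,r))\le ar$ for all $x,r$. Then*
$$
\mathcal E_q(\lambda-\mu)\le C\,\Delta_q(\mu,\lambda)^q,
$$
*where $C$ depends only on $d,q,a$.*

Note that no bound on the marginals of $\lambda$ is assumed.

*Proof.* Put $\sigma=\lambda-\mu$, and let $D_\theta$ be the distribution function of $\sigma_\theta$. Call a slab $S=S(\theta,t,r)$ *heavy* if $\lambda(S)>64ar$, and *light* otherwise. We split the slab integral of Lemma 1 accordingly.

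*Light slabs.* Here both $\lambda(S)$ and $\mu(S)$ lie in $[0,64ar]$. Also $\sigma(S)=D_\theta(t+r)-D_\theta(t)$. Hence
$$
\sigma(S)^2\le\min\{64ar,\,2|D_\theta(t)|\}^2+\min\{64ar,\,2|D_\theta(t+r)|\}^2 .
$$
The two terms have the same integral in $t$. For $K>0$ and $u\ge0$,
$$
\int_0^\infty\min\{Kr,u\}^2\,r^{q-3}\,dr=\Big(\frac1q+\frac1{2-q}\Big)K^{2-q}u^q .
$$
So the light slabs contribute at most $C\Delta_q(\mu,\lambda)^q$.

*Heavy slabs.* Here $0\le\sigma(S)\le\lambda(S)$, and we bound $\lambda(S)^2$ by counting pairs of points. For $x\ne y$, let $H_{xy}$ be the set of pairs $(\theta,r)$ such that $|\langle y-x,\theta\rangle|<r$ and
$$
\lambda\big\{w\in B(x,|x-y|):\ |\langle w-x,\theta\rangle|<r\big\}>32ar . \tag{1}
$$
The diagonal $x=y$ has $\lambda\otimes\lambda$ measure zero, and we ignore it.

Fix a heavy slab $S=S(\theta,t,r)$ and a point $x\in S$. The points $y\in S$ with
$$
\lambda\big(S\cap B(x,|x-y|)\big)<\tfrac12\lambda(S)
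$$
have mass at most $\frac12\lambda(S)$. Indeed, any real random variable $Z$ with distribution function $F$ satisfies $\Pr(F(Z)<\frac12)\le\frac12$, and we apply this to $Z=|x-y|$. Every other $y\in S$ satisfies $(\theta,r)\in H_{xy}$, because the set in (1) contains $S\cap B(x,|x-y|)$. Integrating over $x\in S$ gives
$$
\lambda(S)^2\le2\iint\mathbf 1\{x\in S\}\,\mathbf 1\{(\theta,r)\in H_{xy}\}\,d\lambda(x)\,d\lambda(y).
$$
Since $\int\mathbf 1\{x\in S(\theta,t,r)\}\,dt=r$, the heavy slabs contribute at most
$$
2c_1\iint\Big(\iint_{H_{xy}}r^{q-2}\,dr\,d\theta\Big)\,d\lambda(x)\,d\lambda(y). \tag{2}
$$

Let $g_{xy}(\theta)$ be the supremum of $\lambda_\theta(I)^{q-1}$ over the $a$-crowded intervals $I$ of $\lambda_\theta$ that contain both $\langle x,\theta\rangle$ and $\langle y,\theta\rangle$. Set $g_{xy}(\theta)=0$ if there is no such interval. This function is lower semicontinuous in $(x,y,\theta)$, hence measurable.

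We check the hypotheses of Lemma 4 for $H_{xy}$ and $g_{xy}$, with $z=y-x$ and $\ell=|z|$. Let $(\theta,r)\in H_{xy}$. By (1), $32ar<\lambda(B(x,\ell))\le a\ell$, so $r<\ell/32$. Condition (a) holds by definition.

For (b), let $|\theta'-\theta|\le r/\ell$. Every point $w$ of the set in (1), including $x$ and $y$, satisfies
$$
|\langle w-x,\theta'\rangle|<r+\ell\cdot\frac r\ell=2r .
$$
So the open interval $I$ of length $4r$ centered at $\langle x,\theta'\rangle$ has $\lambda_{\theta'}(I)>32ar=8a|I|$. It is therefore $a$-crowded, and $g_{xy}(\theta')\ge r^{q-1}$.

We now apply Lemma 4 to (2). Every crowded interval lies in a single cluster, so (2) is at most
$$
C\int_{\mathbb S^{d-1}}\iint g_{xy}(\theta)\,d\lambda(x)\,d\lambda(y)\,d\theta\ \le\ C\int_{\mathbb S^{d-1}}\sum_J\lambda_\theta(J)^{q+1}\,d\theta,
$$
where $J$ ranges over the $a$-clusters of $\lambda_\theta$. By Lemma 2, this is at most $C\Delta_q(\mu,\lambda)^q$. ∎

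### 4.4 The Blurred Points Have Large Energy

**Proposition 2.** *There are constants $C_0,c_0,c>0$ with the following property. Put $\delta=C_0\Delta_q(\mu,\nu)$ and $T_0=c_0N^{-1/s}$. If $\delta\le T_0$, then*
$$
\mathcal E_q(\tilde\nu-\mu)\ge\frac cN\int_\delta^{T_0}T^{q-2}\,dT .
$$

*Proof.* By part 1 of Lemma 3 and Markov's inequality, we can choose $C_0$ so that the points with $r_p\le\delta$ have total weight at least $1/2$. There are at most $N$ such points, so $\sum_{r_p\le\delta}m_p^2\ge1/(4N)$.

Let $T\ge\delta$. Two points of the same ball $B(p,r_p)$ with $r_p\le\delta$ are at distance at most $2T$. Hence
$$
\iint e^{-\pi|x-y|^2/T^2}d\tilde\nu(x)\,d\tilde\nu(y)\ge\frac{e^{-4\pi}}{4N}.
$$
Summing the ball condition of Assumption 1 over dyadic shells gives $\int e^{-\pi|x-y|^2/T^2}d\mu(y)\le CT^s$ for every $x$. Dropping the non-negative $\mu\otimes\mu$ term, we obtain
$$
Q_{\tilde\nu-\mu}(T)\ge\frac{e^{-4\pi}}{4N}-2CT^s .
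$$
If $c_0$ is small enough, this is at least $c/N$ for all $T\in[\delta,T_0]$. Since $Q_{\tilde\nu-\mu}\ge0$ everywhere, Lemma 1 gives the claim. ∎

### 4.5 Finishing the Proof

It suffices to treat large $N$, because an $N$-point measure is also an $N'$-point measure for every $N'\ge N$.

By part 3 of Lemma 3, Proposition 1 applies to $\lambda=\tilde\nu$, with a constant $a$ depending only on $d$ and $A$. Combining it with part 2 of Lemma 3 and Proposition 2, we get
$$
\Delta_q(\mu,\nu)^q\ge\frac cN\int_\delta^{T_0}T^{q-2}\,dT\qquad\text{whenever }\delta\le T_0 . \tag{3}
$$

Suppose that $q=1$, and put $b=\frac12(1+1/s)$, so that $1/s<b<1$. If $\delta\ge N^{-b}$, then $N\Delta_1\ge cN^{1-b}\ge c\log N$. Otherwise $\delta\le T_0$ for large $N$, and (3) gives
$$
N\Delta_1\ge c\log\big(c_0N^{\,b-1/s}\big)\ge c\log N .
$$

Suppose that $q>1$. If $\delta\le T_0/2$, then (3) gives $\Delta_q\ge cN^{-1/q-(1-1/q)/s}$, which is the stated bound. Otherwise $\Delta_q\ge cN^{-1/s}$, which is stronger because $s>1$. ∎

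## 5 Proof of Theorem 2

In this section, constants may also depend on $\mu$. All three parts use the following lemma. The factor $|\xi|^{1-d}$ in it is, up to a constant, the fraction of directions whose unit tube contains a distant frequency $\xi$.

**Lemma 5.** *Let $\mu,\nu$ be probability measures supported in $B(0,R)$. Suppose that $|\hat\nu(\xi)-\hat\mu(\xi)|\le|\xi|\,w(\xi)$, where $w(\xi')\le Lw(\xi)$ whenever $|\xi-\xi'|\le1$. Then*
$$
\Delta_q(\mu,\nu)^q\le C(d,R,L)\int_{\mathbb R^d}w(\xi)^q|\xi|^{1-d}\,d\xi .
$$

*Proof.* The function $D_\theta$ is supported in $[-R,R]$, and its derivative is $\nu_\theta-\mu_\theta$. Hence $|\widehat{D_\theta}(\omega)|\le w(\omega\theta)$. By Hölder's inequality, Plancherel's theorem and $q\le2$,
$$
\int|D_\theta|^q\,dt\le C\Big(\sum_{n\in\mathbb Z}w(n\theta)^2\Big)^{q/2}\le C\sum_{n\in\mathbb Z}w(n\theta)^q\le C\int_{\mathbb R} w(\omega\theta)^q\,d\omega .
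$$
Now integrate over $\theta$ and pass from polar coordinates to $\xi$. ∎

Below, the *cell* of $k\in\mathbb Z^d$ is the cube $Mk+[-M/2,M/2]^d$. On the cell of $k\neq0$ we have $|\xi|\ge cM|k|$.

**Part 1.** Let $f$ be the density of $\mu$. For large $M$, put
$$
\nu=\frac1{ZM^d}\sum_{z\in M^{-1}\mathbb Z^d}f(z)\,\delta_z,
$$
where $Z$ normalizes the total mass. This measure has at most $CM^d$ atoms. By Poisson summation, $Z=1+O(M^{-3d})$ and
$$
Z\big(\hat\nu(\xi)-\hat\mu(\xi)\big)=\sum_{k\ne0}\hat f(\xi-Mk)-(Z-1)\hat f(\xi).
$$
Let $\rho(\xi)\le CM$ be the distance from $\xi$ to $M\mathbb Z^d\setminus\{0\}$. Since $\hat f$ is a Schwartz function, the right-hand side and its gradient are $O((1+\rho(\xi))^{-3d})$. The right-hand side also vanishes at $\xi=0$. So Lemma 5 applies with
$$
w(\xi)=C(1+|\xi|)^{-1}(1+\rho(\xi))^{-3d}.
$$
The cell of $0$ contributes at most $CM^{1-3dq}$ to the integral, and the cell of $k\ne0$ contributes at most $C|Mk|^{1-d-q}$. For $q>1$ the sum converges, and $\Delta_q^q\le CM^{1-d-q}$.

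For $q=1$, first convolve both measures with a fixed smooth bump, rescaled to have support in $B(0,M^{-d})$. This changes $\Delta_1$ by at most $2M^{-d}$, and lets us multiply $w$ by $C(1+|\xi|/M^d)^{-1}$. Therefore
$$
\Delta_1\le CM^{-d}\Big(1+\sum_{k\ne0}\frac{|k|^{-d}}{1+|k|/M^{d-1}}\Big)\le CM^{-d}\log M .
$$
Taking $M=cN^{1/d}$ proves part 1 for large $N$. For bounded $N$, a single atom in the support of $f$ suffices. The constants depend only on $d$, $q$, the radius of the support, and bounds on finitely many derivatives of $f$.

**Part 2.** After rescaling, the body $U$ has diameter $1$. Take a smooth partition of unity subordinate to a Whitney decomposition of its interior [16, Chapter VI]. This splits $\mu$ into pieces of generations $i\ge0$, with the following properties:

- A piece of generation $i$ has mass comparable to $2^{-2i}$.
- Its support has diameter at most $C2^{-i}$ and lies within $C2^{-i}$ of $\partial U$.
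- After rescaling to unit size and unit mass, its density satisfies derivative bounds that are uniform over all pieces.
- There are at most $C2^i$ pieces of generation $i$, since the $t$-neighborhood of $\partial U$ has area $O(t)$ for bounded $t$.

Put $n_i=\lfloor cN2^{-3i/2}\rfloor$. Whenever $n_i\ge1$, use part 1 to approximate each piece of generation $i$ by at most $n_i$ atoms. For small $c$, this uses at most $N/2$ atoms in total. Since $\Delta_1$ scales linearly with both mass and length, the resulting error is at most
$$
C\sum_{i:\,n_i\ge1}2^i\cdot2^{-2i}\cdot2^{-i}\cdot\frac{\log N}{n_i}\le\frac{C\log N}N\sum_{i\ge0}2^{-i/2}.
$$
The remaining pieces lie within $CN^{-2/3}$ of $\partial U$, so their total mass is $O(N^{-2/3})$. Move this mass to the nearest of $\lceil N^{2/3}\rceil$ equally spaced points on $\partial U$. This costs $O(N^{-4/3})$, and proves part 2.

**Part 3.** Let the square be $[-\frac12,\frac12]^2$, and let $\nu_M$ be uniform on the centers of its $M^2$ congruent subsquares. Then
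$$
\hat\nu_M(\xi)=\prod_{i=1}^2\frac{\sin\pi\xi_i}{M\sin(\pi\xi_i/M)},\qquad\hat\mu(\xi)=\prod_{i=1}^2\frac{\sin\pi\xi_i}{\pi\xi_i}.
$$
Both are bounded in absolute value by $Cu(\xi)$, where $u(\xi)=\prod_i(1+\mathrm{dist}(\xi_i,M\mathbb Z))^{-1}$. On the cell of $0$ we also have $\hat\nu_M=\hat\mu\cdot(1+O(|\xi|^2/M^2))$. So Lemma 5 applies with
$$
w(\xi)=Cu(\xi)\,\frac{1+|\xi|}{(M+|\xi|)^2}.
$$
As $q>1$, the integral of $u^q$ over a cell is bounded by a constant. Thus the cell of $0$ contributes at most $CM^{-2q}M^{q-1}$, and the cell of $k\neq0$ at most $C|Mk|^{-q-1}$. Summing over $k$ gives
$$
M^2\Delta_q(\mu,\nu_M)\le CM^{1-1/q}.
$$

For general $N$, write $N$ as a sum of at most four positive squares $M_j^2$, and take the union of the corresponding grids. The triangle inequality gives $N\Delta_q\le CN^{(1-1/q)/2}$. Coinciding points can be separated with an arbitrarily small change in $\Delta_q$. ∎

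## A Technical Proofs

### A.1 Proof of Lemma 1

Identities of this kind underlie the Fourier method in discrepancy theory (see [14]). The function $t\mapsto\sigma(S(\theta,t,r))$ is the convolution of $\sigma_\theta$ with the indicator of an interval of length $r$. By Plancherel's theorem,
$$
\int\sigma(S(\theta,t,r))^2\,dt=\int|\hat\sigma(\omega\theta)|^2\,\frac{\sin^2(\pi\omega r)}{(\pi\omega)^2}\,d\omega .
$$
Since $0<q<2$, the integral of the last factor against $r^{q-3}dr$ is a finite positive multiple of $|\omega|^{-q}$. Polar coordinates give the first formula.

For the second formula, the Fourier transform of the Gaussian gives
$$
Q_\sigma(T)=T^d\int|\hat\sigma(\xi)|^2e^{-\pi T^2|\xi|^2}d\xi\ge0 .
$$
It remains to note that $\int_0^\infty T^{d+q-2}e^{-\pi T^2|\xi|^2}dT$ is a positive multiple of $|\xi|^{1-d-q}$. All integrands are non-negative, so the order of integration may be exchanged. ∎

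### A.2 Proof of Lemma 2

Let $J$ be a cluster. Any compact subinterval of $J$ is covered by finitely many crowded intervals contained in $J$. In a minimal such cover, every point belongs to at most two intervals. So the subinterval has length at most $2\beta(J)/(8a)$, which proves the first claim.

For the second claim, assume that $\int|D|^q<\infty$. Put $\Phi(u)=\int_0^u|v|^q\,dv$ and
$$
G(t)=\Phi(D(t))+\int_{-\infty}^t|D|^q\,d\alpha .
$$
The function $G$ is non-decreasing. Indeed, if $\beta$ has a density $h$, then $G$ is absolutely continuous and $G'=|D|^qh$. If $\beta$ is finitely supported, then $G$ is constant between atoms and jumps upwards at each atom. Since $D$ vanishes at $\pm\infty$, the total increase of $G$ is
$$
\int|D|^q\,d\alpha\le a\int|D|^q\,dt .
$$

For a cluster $J=(t_1,t_2)$, the first claim gives
$$
D(t_2-)-D(t_1)=\beta(J)-\alpha(J)\ge\tfrac34\beta(J).
$$
The function $\Phi$ increases by at least $2(\tau/2)^{q+1}/(q+1)$ on any interval of length $\tau$. Hence $G(t_2-)-G(t_1)\ge c\beta(J)^{q+1}$. The clusters are disjoint, so summing over them completes the proof. ∎

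### A.3 Proof of Lemma 3

Fix $\theta$, and let $J$ range over the $A$-clusters of $\nu_\theta$. If $\nu(B(p,r))>32Ar$, then the open interval of length $4r$ centered at $\langle p,\theta\rangle$ is $A$-crowded. Choosing such an $r>r_p/2$, we see that the projection of $B(p,r_p)$ lies in a single cluster $J$. By Lemma 2, $r_p\le|J|\le\nu_\theta(J)$. Consequently,
$$
\sum_pm_pr_p^q\le\sum_J\nu_\theta(J)^{q+1}\le C\int|D_\theta|^q\,dt .
$$
Integrating over $\theta$ proves part 1.

In passing from $\nu_\theta$ to $\tilde\nu_\theta$, mass moves only within clusters. So the two distribution functions agree outside the clusters, and differ by at most $\nu_\theta(J)$ on $J$. The $q$-th power of their difference therefore has integral at most
$$
\sum_J\nu_\theta(J)^q|J|\le\sum_J\nu_\theta(J)^{q+1}\le C\int|D_\theta|^q\,dt .
$$
Integrating over $\theta$ and using the triangle inequality proves part 2.

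For part 3, consider only the points $p$ for which $B(p,r_p)$ meets $B(x,r)$. Put $p$ in group $0$ if $r_p\le r$, and in group $j\ge1$ if $2^{j-1}r<r_p\le2^jr$. Group $j$ lies in $B(x,2^{j+1}r)$, and hence in $B(p,2^{j+2}r)$ for any of its members $p$. This radius exceeds $r_p$, so the group has total weight at most $32A\,2^{j+2}r$.

Each point of group $j$ places a fraction at most $\min\{1,2^{-(j-1)d}\}$ of its weight in $B(x,r)$. Since $d\ge2$,
$$
\tilde\nu(B(x,r))\le128Ar\sum_{j\ge0}2^j\min\{1,2^{-(j-1)d}\}\le Cr .\qquad∎
$$
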